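# Wavelet Footprints: Short Proofs of the Decomposition and Compression Theorems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dragotti and Vetterli base their theory of wavelet footprints on a decomposition theorem: a signal with finitely many uniformly Lipschitz α pieces is a piecewise polynomial plus a uniformly Lipschitz α residual. We prove this theorem directly from the definition, using one formula for the residual and one application of Lagrange interpolation. No derivative is taken. The argument covers every α > 0, integers included, and gives a constant that does not depend on the spacing of the break points. We also give a short proof of their compression theorem. For bounded discrete-time signals of fixed length N = 2^J, with at most K discontinuities and pieces of degree at most D, a footprint coder with R bits has squared error at most c·2^(−2R/M), where M = (K+1)(D+1). The constant c depends on N, as in the original. The exponent is optimal when N ≥ M.**

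***Index Terms*—Compression, footprints, Lipschitz regularity, piecewise polynomials, wavelets.**

## I. INTRODUCTION

Many methods for processing a signal with discontinuities begin by separating a singular part, which has few parameters, from a regular part, which standard bases approximate well. The footprints of Dragotti and Vetterli [5] describe the singular part in the wavelet domain. Their basic result [5, Th. 1] says that this part can always be taken piecewise polynomial, with no loss of regularity in what remains. They then show that a footprint coder compresses piecewise polynomials with exponentially decaying distortion [5, Th. 3].

Removing jumps with a piecewise polynomial is an old idea. It goes back at least to Krylov and underlies the method of Eckhoff [6]; see [2, Sec. 2] for the history and [1, Sec. 3.1] for a recent use. In these works the pieces are differentiable by assumption, and one matches their one-sided derivatives. In [5], however, regularity means local approximation by polynomials. The proof there passes from this definition to derivatives by quoting a converse of Taylor's theorem, matches the derivatives, and returns to the definition. We know of no earlier proof that avoids this detour.

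Our main purpose is to remove it. We add up the local polynomials supplied by the definition, one from each piece, and show that the sums are local polynomials for the residual. The only estimate needed compares the polynomials at two points. This kind of estimate is classical: it is a form of Whitney's compatibility condition [11], and it appears in the work of Campanato [3]. We prove the version we need in a few lines.

For compression, exponential decay was obtained by Prandoni and Vetterli [10] before footprints were introduced. The proof in [5] balances location errors against coefficient errors by reverse waterfilling. We use instead the standard code for a finite union of subspaces, which names the subspace and then quantizes coordinates in it; see, for instance, [7, Ex. 2].

Section II presents the decomposition and compares its proof with the usual one. Section III derives the footprint expansion, and Section IV applies it to compression. Section V concludes. The two theorems are proved in the appendices, and no result of [5] is assumed.

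## II. DECOMPOSITION OF PIECEWISE SMOOTH SIGNALS

### A. Preliminaries

Let $\alpha>0$ and $m=\lfloor\alpha\rfloor$. A function $g$ is *uniformly Lipschitz $\alpha$* over $[a,b]$, with constant $L$, if for every $\nu\in[a,b]$ there is a polynomial $P_\nu$ of degree at most $m$ such that

$$
|g(t)-P_\nu(t)|\le L|t-\nu|^\alpha,\qquad t\in[a,b]. \tag{1}
$$

We fix one such *local polynomial* for each $\nu$. Taking $\nu=t$ gives $P_t(t)=g(t)$.

Let $0=t_0<t_1<\dots<t_{K+1}=T$. A signal $f$ is *piecewise smooth* if

$$
f(t)=f_i(t)\quad\text{for } t_i\le t<t_{i+1},\qquad i=0,\dots,K, \tag{2}
$$

where each $f_i$ is uniformly Lipschitz $\alpha$ over $I_i=[t_i,t_{i+1}]$. We include $T$ in the last piece. We write $P_{i,\nu}$ for the local polynomials of $f_i$, and $L$ for the largest of the $K+1$ constants.

In [5], condition (1) is written for $t\in(a,b)$. The choices $\nu=a,b$ then show that $g$ has limits at the endpoints, and (1) holds on $[a,b]$ once $g$ is given these values. Our convention therefore only says that $f$ equals its right limit at each $t_i$. This is necessary if $f$ is to be a continuous function plus a piecewise polynomial on the same half-open intervals.

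### B. Construction of the Residual

Call $\pi_i(t)$ the point of $I_i$ nearest to $t$. The idea is easiest to see when $\alpha<1$. Continue each piece by constants outside its interval, and add:

$$
r(t)=\sum_{i=0}^K f_i(\pi_i(t)).
$$

Every term is uniformly Lipschitz $\alpha$, because $\pi_i$ does not increase distances. On the $j$th piece all terms but the $j$th are constant, so $f-r$ is piecewise constant.

For general $\alpha$, we continue each piece by its local polynomials at the endpoints. That is, we set

$$
Q_\nu=\sum_{i=0}^K P_{i,\pi_i(\nu)},\qquad r(t)=Q_t(t). \tag{3}
$$

This formula gives both the residual $r$ and its local polynomials $Q_\nu$.

*Theorem 1 ([5, Th. 1], with an explicit constant):* Let $\alpha>0$, and let $f$ be as in (2). There is a piecewise polynomial $p$, with break points among $t_1,\dots,t_K$ and pieces of degree at most $m=\lfloor\alpha\rfloor$, such that $r=f-p$ is uniformly Lipschitz $\alpha$ over $[0,T]$ with constant $2(m+1)^{m+1}(K+1)L$.

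*Proof:* See Appendix A. ∎

### C. Comparison With the Proof by Derivatives

For noninteger $\alpha$, the local polynomials are Taylor polynomials, and our $p$ differs from that of [5] by one global polynomial. The simplification lies in the verification. A complete proof by derivatives has four steps:

1. Deduce from (1) that each piece has $m$ derivatives up to its endpoints, the last one Hölder continuous.
2. Check that the derivatives of $f-p$ join at the break points.
3. Combine the Hölder bounds of the pieces.
4. Recover (1) from Taylor's formula.

Most of the work is in the first step; see [4, Sec. 4.2]. One compares local polynomials at nearby points and must then identify their coefficients as successive derivatives. Appendix A keeps only the comparison. It needs neither Taylor's theorem nor its converse, and it treats all the break points together.

The direct argument also settles two points in [5, App. A]. First, the differentiability invoked there can fail for integer $\alpha$. The function $t\sin(\log t)$, with value $0$ at the origin, is uniformly Lipschitz $1$ over $[0,1]$ but has no right derivative at $0$. Second, uniformity requires a single constant as $\nu$ approaches a break point while $t$ lies on the other side of it. That case is not written out in [5]. Neither point needs separate treatment here.

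## III. FOOTPRINT EXPANSIONS

We now turn to discrete-time signals of length $N=2^J$. Let $\psi_{jl}[n]=\psi_{j0}[n-2^jl]$, with $1\le j\le J$ and $l\in\mathbb Z$, be the wavelets of a finite-length orthonormal filter bank. We assume $D+1$ vanishing moments, so that each $\psi_{jl}$ is orthogonal to all polynomials of degree at most $D$. The periodized wavelet

$$
\psi^{\rm per}_{jl}[n]=\sum_{s\in\mathbb Z}\psi_{jl}[n+sN]
$$

depends on $l$ only modulo $N/2^j$. The vectors $\psi^{\rm per}_{jl}$ with $0\le l<N/2^j$, together with the constant $\phi=N^{-1/2}$, form an orthonormal basis of $\mathbb R^N$ [9, Ch. 7].

For a sequence $y$ on $\mathbb Z$ with finitely many nonzero wavelet coefficients, put

$$
Wy=\sum_{j=1}^J\sum_{l\in\mathbb Z}\langle y,\psi_{jl}\rangle\,\psi^{\rm per}_{jl}.
$$

A polynomial discontinuity at $k$ is a sequence $q\mathbf 1_{[k,\infty)}$ with $\deg q\le D$. Its nonzero coefficients belong to the finitely many wavelets whose support straddles $k$, that is, to the cone of influence of $k$.

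*Definition 1:* The *footprints* $f_k^{(d)}$ at $k$ are the elements, at most $D+1$ in number, of an orthonormal basis of

$$
F_k=\{W(q\mathbf 1_{[k,\infty)}):\deg q\le D\}. \tag{4}
$$

This is the construction of [5, Defs. 1 and 2]. It is described there for Haar wavelets and for the case where the cones of $k$ and $0$ are disjoint. Formula (4) also covers overlapping cones, which occur for longer filters when $J=\log_2N$.

*Proposition 1:* Let $0=k_0<k_1<\dots<k_{K+1}=N$. Suppose that $x[n]=p_i(n)$ for $k_i\le n<k_{i+1}$, where each $p_i$ is a polynomial of degree at most $D$. Then, for suitable coefficients,

$$
x=c_0\phi+\sum_{i=0}^K\sum_d a_i^{(d)}f_{k_i}^{(d)}. \tag{5}
$$

*Proof:* Extend $x$ by zero to $\mathbb Z$, and set $p_{-1}=p_{K+1}=0$. Then

$$
x=\sum_{i=0}^{K+1}(p_i-p_{i-1})\mathbf 1_{[k_i,\infty)},
$$

so $Wx\in F_{k_0}+\dots+F_{k_{K+1}}$. Since $W$ is unchanged when its argument is shifted by $N$, we have $F_N=F_0$. Finally, grouping the indices $l$ modulo $N/2^j$ gives

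$$
Wx=\sum_{j=1}^J\ \sum_{0\le l<N/2^j}\langle x,\psi^{\rm per}_{jl}\rangle\psi^{\rm per}_{jl}=x-\langle x,\phi\rangle\phi. \qquad ∎
$$

## IV. APPLICATION TO COMPRESSION

Fix $N=2^J$, $D\ge0$, $0\le K<N$, $A>0$, and wavelets as in Section III. Let $\mathcal X$ be the class of piecewise polynomial signals of length $N$ with at most $K$ discontinuities, pieces of degree at most $D$, and $|x[n]|\le A$. For a coder that uses at most $R$ bits, with fixed-length codewords, and reconstructs $x$ as $\hat x$, the distortion is

$$
\Delta(R)=\sup_{x\in\mathcal X}\|x-\hat x\|^2 .
$$

The locations are integers, so a uniform quantizer with $J$ bits reproduces each of them exactly. The encoder and the decoder then use the same footprints, and the remaining bits can be shared equally among the coefficients.

*Theorem 2 ([5, Th. 3], with an explicit exponent):* Let $M=(K+1)(D+1)$. A coder that applies uniform scalar quantizers to the discontinuity locations and to at most $M$ of the coefficients in (5), which determine the others, achieves

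$$
\Delta(R)\le c\,2^{-2R/M},\qquad R\ge0. \tag{6}
$$

The constant $c$ depends only on $N,K,D,A$ and the footprint dictionary. If $N\ge M$, every coder satisfies $\Delta(R)\ge A^2\,2^{-2R/M}$.

*Proof:* See Appendix B. ∎

The bit allocation in [5, App. C] leads to the exponent $2/(M+2K)$, so (6) decays at least as fast. Both results are high-rate statements for a fixed length, with constants that depend on $N$. We compare only the exponents.

## V. CONCLUSIONS

The decomposition behind wavelet footprints follows from (3) and Lagrange's formula, for every positive Lipschitz exponent and without any differentiability theory. For bounded signals of fixed length, the compression theorem follows from a telescoping sum and a count of dimensions, and no optimization of the bit allocation is needed.

## APPENDIX A

### *Proof of Theorem 1*

Put $C=2(m+1)^{m+1}$.

*Lemma 1:* Let $g$ satisfy (1). If $u,v\in[a,b]$ and $t\in\mathbb R$ all lie in a closed interval of length $H$, then

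$$
|P_u(t)-P_v(t)|\le CLH^\alpha .
$$

*Proof:* We may assume $h=|u-v|>0$. Divide the segment between $u$ and $v$ into $m+1$ equal parts, with midpoints $s_0,\dots,s_m$. By (1), the polynomial $q=P_u-P_v$ satisfies $|q(s_j)|\le2Lh^\alpha$. Lagrange's formula gives

$$
|q(t)|=\Bigg|\sum_{j=0}^m q(s_j)\prod_{l\ne j}\frac{t-s_l}{s_j-s_l}\Bigg|
\le(m+1)\,2Lh^\alpha\left(\frac{(m+1)H}{h}\right)^{m}
=CL\,h^{\alpha-m}H^m .
$$

This is at most $CLH^\alpha$, since $h\le H$ and $\alpha\ge m$. ∎

Define $Q_\nu$ and $r$ by (3), and put $p=f-r$. If $t$ lies in the $j$th piece, the $j$th term of $Q_t(t)$ is $P_{j,t}(t)=f(t)$. Hence, on that piece,

$$
p(t)=-\sum_{i<j}P_{i,t_{i+1}}(t)-\sum_{i>j}P_{i,t_i}(t),
$$

which is a polynomial of degree at most $m$.

For any $\nu,t\in[0,T]$,

$$
r(t)-Q_\nu(t)=\sum_{i=0}^K\Big(P_{i,\pi_i(t)}(t)-P_{i,\pi_i(\nu)}(t)\Big).
$$

If $I_i$ misses the segment between $\nu$ and $t$, then $\pi_i(t)=\pi_i(\nu)$, and the $i$th term vanishes. Otherwise both $\pi_i(t)$ and $\pi_i(\nu)$ lie in that segment, and Lemma 1 applies to $f_i$ with $H=|t-\nu|$. Therefore

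$$
|r(t)-Q_\nu(t)|\le(K+1)\,CL\,|t-\nu|^\alpha .
$$

Since $Q_\nu$ has degree at most $m$, this is (1) for $r$ over $[0,T]$. ∎

## APPENDIX B

### *Proof of Theorem 2*

For a set $S=\{k_1<\dots<k_K\}\subset\{1,\dots,N-1\}$, let $X_S$ be the linear space of signals described in Proposition 1. Its dimension $\mu$ is at most $M$. Every $x\in\mathcal X$ lies in some $X_S$, since we may add dummy locations.

Choose an expansion (5) for each vector of a basis of $X_S$, and extend linearly. The coefficients in (5) become linear functionals on $X_S$. They determine $x$, so some $\mu$ of them, say $a_1,\dots,a_\mu$, form a basis of the dual space. Thus

$$
x=\sum_{j=1}^{\mu}a_j(x)\,v_j,\qquad x\in X_S,
$$

for fixed vectors $v_j\in X_S$. There are finitely many sets $S$. Hence there are constants $B$ and $V$, common to all of them, such that $\|v_j\|\le V$ and $|a_j(x)|\le B$ for $x\in X_S\cap\mathcal X$.

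Let $R\ge KJ$. Send each location exactly with $J$ bits. Quantize each $a_j(x)$ uniformly on $[-B,B]$ with $b=\lfloor(R-KJ)/M\rfloor$ bits, so that $|a_j(x)-\hat a_j|\le B2^{-b}$. The reconstruction $\hat x=\sum_j\hat a_jv_j$ satisfies

$$
\|x-\hat x\|\le MBV\,2^{-b}\le 2MBV\,N^{K/M}\,2^{-R/M}.
$$

For $R<KJ$, send nothing and take $\hat x=0$, with squared error at most $NA^2$. In both cases (6) holds with

$$
c=N^{2K/M}\max\{(2MBV)^2,\ NA^2\}.
$$

One may also quantize all the coefficients in (5), of which there are at most $M+1$. The same computation, with $\phi$ and the footprints as the vectors $v_j$, then gives the exponent $2/(M+1)$.

The lower bound is the classical volume argument [8]. If $N\ge M$, choose $S$ so that each piece has at least $D+1$ samples. Then $\dim X_S=M$, and $\mathcal X$ contains the Euclidean ball of radius $A$ about the origin of $X_S$. Project the at most $2^R$ reconstructions orthogonally onto $X_S$. The closed balls of radius $\sqrt{\Delta(R)}$ about these projections cover the ball of radius $A$. Comparing volumes gives $2^R\Delta(R)^{M/2}\ge A^M$, as claimed. ∎
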